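# The Price of Partially Late Gradients for Historical Gradient Dynamics in Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical Gradient Descent/Ascent (HGDA), introduced by Anagnostides and Penna, is the family of constant-coefficient rules that combine the last $k$ strategies and gradients. Infinitely many of its members converge in all unconstrained bilinear games with a non-singular matrix of norm at most one. We determine what remains of this guarantee when *part* of each gradient arrives one round late. First, every rule, at every learning rate, diverges in some non-singular $2\times2$ game in which a single matrix entry is late. Hence a rule has to be tuned to the condition number.

We then characterize the best tuned rules. Suppose that the singular values lie in $[1/\kappa,1]$ and that each player's late part has norm at most a fixed $\beta>0$. For each fixed horizon $k\ge2$, the optimal asymptotic convergence time is $\Theta(\kappa^{1+1/(2k-3)})$. Over all horizons it is $(4\beta/\pi+o(1))\,\kappa\ln\kappa$, and a horizon of order $\ln\kappa$ is necessary and sufficient to come within a constant factor of this value. In contrast, a constant horizon achieves time $O(\kappa)$ when nothing is late, and also when everything is late.

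## 1 Introduction

Gradient Descent/Ascent (GDA) spirals away from the equilibrium of the game $f(x,y)=xy$. Its optimistic variant (OGDA) remembers one more gradient and converges [7]. Anagnostides and Penna [4] explained this through the Z-transform. They proved that OGDA is stable in a non-singular game $\mathbf x^TA\mathbf y$ exactly when its learning rate satisfies $0<|\eta|<1/(\sqrt3\|A\|)$. They also placed OGDA inside the much larger HGDA family, reduced the convergence of any member to the stability of a polynomial, and exhibited infinitely many convergent members.

These guarantees have an attractive feature: the players only need to know a bound on $\|A\|$. Poor conditioning slows the dynamics down, but it does not destabilize them. The reduction behind this fact requires all terms of a gradient to refer to the same round. That can fail when a gradient is summed over several links, workers or data shards, one of which is slower than the rest.

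A rule with a long memory may seem well equipped for this situation, since it can extrapolate from the past. This leads to the question that we study: how robust can a historical method be made against partially late gradients, and at what cost in time and memory?

**Related Work.** With exact gradients, the optimal convergence time of first-order methods in bilinear games has the order of the condition number $\kappa$ [6, 13]. The closest work on delays is by Fujimoto, Abe and Ariu [9]. They prove linear convergence of a weighted optimistic method in unconstrained bilinear games when the entire feedback has a common fixed delay. Delays have also been studied for convex-concave problems [1], entropy-regularized polymatrix games [5], and optimistic online learning [11]. Anagnostides and Panageas [3], building on Hu and Lessard [12], apply the small gain theorem to historical methods with relative gradient errors, for strongly monotone and co-coercive operators. Lower bounds for constant-coefficient methods with exact gradients appear in [10]. We are not aware of an earlier result in which a one-round delay changes the optimal dependence on $\kappa$ for such methods.

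Several of our tools have classical sources. Turning robust stability into a question about a function with positive real part follows Khargonekar and Tannenbaum [14]; see [17] for an application to optimization. Our use of the Poisson integral is in the tradition of Bode's integral and of Freudenberg and Looze [8]. Our rules use anchoring [16], with several anchors as in recursive regularization [2]. Their geometrically spaced time scales recall Newman's rational approximation of $|x|$ [15].

**Our Contributions.** In Section 3 we give one family of $2\times2$ games, each with a single late entry, that defeats every HGDA rule (Theorem 3.1). A rule tuned to the members with condition number $O(\kappa)$ still needs time $\Omega(\kappa\ln\kappa)$, whatever its horizon.

In Section 4 we allow each player an arbitrary late part of norm at most a fixed $\beta>0$. We obtain an exact frequency-domain criterion (Proposition 4.1) and matching bounds for every horizon $k\ge2$ (Theorem 4.1):

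| Horizon | $2$ | $3$ | $4$ | fixed $k$ | $k\ge\ln\kappa$ |
|---|---|---|---|---|---|
| Order of the optimal time | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{6/5}$ | $\kappa^{1+1/(2k-3)}$ | $\kappa\ln\kappa$ |

For unrestricted horizons we also find the leading constant, $4\beta/\pi$ (Theorem 4.2). The upper bounds remain valid when the late parts change arbitrarily from round to round.

All our results concern asymptotic linear rates, and the lower bounds concern rules with constant coefficients. The latter restriction is essential: a scheme of period two achieves time $O(\kappa)$, and so outperforms the whole HGDA family by an unbounded factor.

## 2 Preliminaries

**Historical Gradient Descent/Ascent.** Let $f(\mathbf x,\mathbf y)=\mathbf x^TA\mathbf y$, with $A$ real, square and non-singular, and let $\mathbf w_t=(\mathbf x_t,\mathbf y_t)$. If $\mathbf g_t$ is the feedback of round $t$, HGDA with horizon $k$ is

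$$\mathbf w_{t+k}=\sum_{i=1}^k p_i\mathbf w_{t+k-i}-\sum_{i=1}^k q_i\mathbf g_{t+k-i}.$$

The coefficients are real, and the learning rate, of either sign, is absorbed into the $q_i$. Put

$$S(z)=z^k-\sum_{i=1}^k p_iz^{k-i},\qquad G(z)=\sum_{i=1}^k q_iz^{k-i}.$$

As in [4], we require $S(1)=0$ and $G(1)\ne0$, so that limits are Nash equilibria. We call such a pair a *rule*, and $\phi=S/G$ its *symbol*.

Conversely, a real rational function of degree $k$ with $\phi(1)=0$ and $\phi(\infty)=\infty$, written in lowest terms, defines a rule of horizon $k$. Padding with zero coefficients turns it into a rule of any larger horizon.

**Late Gradients.** In round $t$ the players observe

$$(A-B)\mathbf y_t+B\mathbf y_{t-1}\qquad\text{and}\qquad (A-B')^T\mathbf x_t+B'^T\mathbf x_{t-1}$$

in place of their gradients. The real matrices $B$ and $B'$ are the *late parts*. Thus

$$\mathbf g_t=M\mathbf w_t-N(\mathbf w_t-\mathbf w_{t-1}),\qquad M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\quad N=\begin{pmatrix}0&B\\-B'^T&0\end{pmatrix}.$$

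Throughout, $u=1-1/z$. The dynamics form a linear recurrence of order $k+1$, whose non-zero characteristic roots are the solutions of

$$\det\big(S(z)I+G(z)(M-uN)\big)=0.\tag{1}$$

The *rate* is the largest modulus of a characteristic root. If it exceeds one, the dynamics are unbounded from almost every initial state.

Let $\varrho$ be the supremum of the rates of a rule over a family of games. The *convergence time* on that family is $1/(1-\varrho)$, or $\infty$ if $\varrho\ge1$. It measures the asymptotic number of rounds needed to reduce the distance to equilibrium by a constant factor.

Let $\mathcal G(\kappa,\beta)$ consist of all triples $(A,B,B')$, in all dimensions, such that the singular values of $A$ lie in $[1/\kappa,1]$ and $\|B\|,\|B'\|\le\beta$. We write $T_k(\kappa,\beta)$ for the infimum of the convergence time on $\mathcal G(\kappa,\beta)$ over rules of horizon $k$, and $T_\infty=\inf_kT_k$.

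**Notation.** The imaginary unit is $j$, and matrix norms are spectral. We assume $\kappa\ge3$ and put

$$\mu=1/\kappa,\qquad E=\{j\sigma:\ \sigma\in\mathbb R,\ \mu\le|\sigma|\le1\},\qquad d(v)=\operatorname{dist}(v,E),$$

with $d(\infty)=\infty$.

### 2.1 The Poisson Integral

The ratio $(v^2+\mu^2)/(v^2+1)$ belongs to $(-\infty,0]\cup\{\infty\}$ exactly when $v\in E$. Hence its principal square root

$$\Gamma(v)=\sqrt{\frac{v^2+\mu^2}{v^2+1}}$$

is holomorphic on the Riemann sphere minus $E$, and has positive real part. We need a quantitative version of the last fact. Let $\chi(x)=x/\sqrt{1+x^2}$, which is increasing and subadditive on $[0,\infty]$.

**Proposition 2.1.** *For every $v\notin E$, we have $\operatorname{Re}\Gamma(v)\ge\chi(d(v))$.*

The elementary proof is in Appendix A.1.

For $0<\rho<1$, the substitution

$$s=\frac{z-\rho}{z+\rho}\tag{2}$$

maps $|z|>\rho$ onto the right half-plane. It sends $z=\infty$ to $s=1$, the point $z=1$ to $s_0=(1-\rho)/(1+\rho)$, and $z=\rho e^{j\theta}$ to $s=j\omega$ with $\omega=\tan(\theta/2)$. On this circle,

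$$|u|\ge|\operatorname{Im}u|=\frac{|\sin\theta|}{\rho}\ge|\sin\theta|=\frac{2|\omega|}{1+\omega^2}.\tag{3}$$

If $g$ is holomorphic in the right half-plane, and bounded and continuous on its closure, Poisson's formula gives

$$\operatorname{Re}g(r)=\frac1\pi\int_{\mathbb R}\frac{r}{r^2+\omega^2}\operatorname{Re}g(j\omega)\,d\omega,\qquad r>0.\tag{4}$$

The next proposition is the source of the logarithm in our lower bounds.

**Proposition 2.2.** *Let $\Phi$ be a complex rational function with a zero of order at least two at $z=1$, and let $v(z)$ denote either square root of $\Phi(z)$. Suppose that $v(z)\notin E$ for $\rho\le|z|\le\infty$, and that for some $b>0$,*

$$d\big(v(\rho e^{j\theta})\big)+d\big(v(\rho e^{-j\theta})\big)\ge2b\sin\theta,\qquad 0<\theta<\pi.\tag{5}$$

*Then*

$$\mu\ge\frac{8b}{\pi}\,s_0\Big(\ln\frac1{s_0}-2-4b^2\Big).\tag{6}$$

*In particular, for fixed $b$ and $0<c<4b/\pi$, these hypotheses cannot hold with $1/(1-\rho)=c\kappa\ln\kappa$ once $\kappa$ is large enough.*

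*Proof.* Regard $g=\Gamma(v)$ as a function of $s$. It depends only on $\Phi$, and it is holomorphic on the closed half-plane, including infinity. Moreover, $g(s_0)=\mu$ and $g'(s_0)=0$. Multiplying (4) by $r$ and differentiating at $r=s_0$ gives

$$\mu=\frac1\pi\int_{\mathbb R}\frac{2s_0\omega^2}{(s_0^2+\omega^2)^2}\operatorname{Re}g(j\omega)\,d\omega.$$

By Proposition 2.1, condition (5) and subadditivity,

$$\operatorname{Re}g(j\omega)+\operatorname{Re}g(-j\omega)\ge\chi\Big(\frac{4b\omega}{1+\omega^2}\Big),\qquad\omega>0.$$

Keeping only $s_0\le|\omega|\le1$, we obtain

$$\mu\ge\frac{8bs_0}{\pi}\int_{s_0}^1\Big(1-\frac{2s_0^2}{\omega^2}-\omega^2-8b^2\omega^2\Big)\frac{d\omega}{\omega},$$

which implies (6). If $1/(1-\rho)=c\kappa\ln\kappa$, the right side of (6) is $(4b/(\pi c)+o(1))\mu$. This exceeds $\mu$ for large $\kappa$. ∎

## 3 Analysis of a Single Late Entry

Consider the games

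$$A_\delta=\begin{pmatrix}1&1\\1&1+\delta\end{pmatrix},\qquad B=B'=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad 0<|\delta|\le1.\tag{7}$$

Only the interaction between the players' first coordinates is late. The norm of $A_\delta$ is at most $3$, and its condition number is at most $9/|\delta|$.

The matrix $A(z)=A_\delta-uB$ is symmetric, so the determinant in (1) factors as

$$\det\big(SI+jGA(z)\big)\det\big(SI-jGA(z)\big).$$

Wherever $\phi$ is finite, the second factor equals $-G^2\big[(1/z+j\phi)(1+\delta+j\phi)-1\big]$. Define

$$\zeta(z)=\frac1z+j\phi(z),\qquad \Psi(z)=\frac1{\zeta(z)}-\zeta(z)-u.$$

The function $\Psi$ is infinite at the non-zero poles of $\phi$, including $z=\infty$. It follows that every non-zero solution of $\Psi(z)=\delta$ is a characteristic root.

**Theorem 3.1.** *Consider the games (7).*

*(a) For every rule there is a $\delta_0>0$ such that the rate exceeds one whenever $0<\delta<\delta_0$.*

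*(b) For all sufficiently large $\kappa$, every rule, of any horizon, has convergence time at least $\kappa\ln\kappa/60$ on the family $1/\kappa\le|\delta|\le1$.*

*Proof.* (a) The symbol is holomorphic at $1$, with $\phi(1)=0$ and $\phi'(1)$ real. Thus $\Psi(1)=0$ and $\Psi'(1)=1-2j\phi'(1)\ne0$. The inverse function theorem gives a characteristic root $z(\delta)$ with

$$\operatorname{Re}z(\delta)=1+\frac{\delta}{1+4\phi'(1)^2}+O(\delta^2).$$

(b) Choose $\rho$ with $1/(1-\rho)=\kappa\ln\kappa/60$. For large $\kappa$ we have $\rho\ge1/2$, so $|u|\le3$ on $|z|=\rho$. Suppose that all rates are below $\rho$. Then $v=j\Psi$ vanishes at $1$ and omits $E$ on $|z|\ge\rho$.

The coefficients are real, so $R=\operatorname{Re}\phi(\rho e^{j\theta})$ is even in $\theta$. Among the angles $\pm\theta$, choose one for which $R\sin\theta\le0$. At that angle,

$$|\operatorname{Im}\Psi|=\left|R+\frac{R-\rho^{-1}\sin\theta}{|\zeta|^2}\right|\ge\frac{|\sin\theta|}{|\zeta|^2}.$$

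If $|\zeta|\le6$, this gives $d(v)\ge|\sin\theta|/36$. If $|\zeta|>6$, then $|\Psi|\ge2$ and $d(v)\ge1$. At poles of $\Psi$ we have $d(v)=\infty$.

Hence (5) holds with $b=1/72$. Since $4b/\pi>1/60$, this contradicts Proposition 2.2. ∎

Part (a) covers OGDA and every other convergent rule of [4], however small the learning rate. The obstruction is one of parity. The damping $\operatorname{Re}\phi$ that a rule supplies is an even function of the frequency, while the effect of a late entry is odd.

## 4 Optimal Historical Methods

We now turn to $\mathcal G(\kappa,\beta)$, for a fixed $\beta>0$. Since $M$ and $N$ need not commute, the reduction of [4] does not apply to an individual game. Nevertheless, the worst case over the family has an exact scalar description.

**Proposition 4.1.** *Let $0<\rho<1$. A rule has rate below $\rho$ in every game of $\mathcal G(\kappa,\beta)$ if and only if $S$ and $G$ have no common root in $|z|\ge\rho$ and*

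$$d(\phi(z))>\beta|u|\qquad\text{for all }|z|\ge\rho.\tag{8}$$

*In that case, for every $A$ with singular values in $[\mu,1]$, we also have $\|\mathbf w_t\|=O(\rho^t)$ under any feedback $\mathbf g_t=M\mathbf w_t+\mathbf e_t$ with $\|\mathbf e_t\|\le\beta\|\mathbf w_t-\mathbf w_{t-1}\|$.*

*Proof.* The two conditions together say that

$$|S+j\sigma G|>\beta|uG|\qquad\text{for }|z|\ge\rho,\quad\mu\le|\sigma|\le1.\tag{9}$$

The matrix $M$ is normal with eigenvalues in $E$, and $\|N\|\le\beta$. Under (9), the smallest singular value of $SI+GM$ exceeds $\|uGN\|$. Hence (1) has no solution with $|z|\ge\rho$.

Conversely, suppose that (9) fails at some $z$ and $\sigma$. Then $S+jG(\sigma-bu)=0$ for some complex $b$ with $|b|\le\beta$. Take $A=\sigma I_2$, let $B$ be the real $2\times2$ matrix of multiplication by $b$, and let $B'=B^T$. Then $j(\sigma-bu)$ is an eigenvalue of $M-uN$, so $z$ solves (1).

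For the last claim, the transfer matrix from $\mathbf e$ to $\mathbf w$ is $H=-G(SI+GM)^{-1}$. It is causal and holomorphic on $\rho\le|z|\le\infty$. By (9) and compactness, $\|uH\|\le\gamma$ there for some $\gamma<1/\beta$. Let

$$D_T^2=\sum_{1\le t\le T}\rho^{-2t}\|\mathbf w_t-\mathbf w_{t-1}\|^2.$$

Parseval's identity and causality give $D_T\le C+\gamma\beta D_T$, where $C$ accounts for the initial state and does not depend on $T$. Thus $D_T$ is bounded. It follows that $\rho^{-t}\mathbf e_t$, and hence $\rho^{-t}\mathbf w_t$, is square summable. ∎

**Moving Anchors.** To satisfy (8), we let each player run GDA while being pulled towards $h$ moving averages of her own past strategies:

$$\bar{\mathbf w}^{(i)}_t=\frac{\bar{\mathbf w}^{(i)}_{t-1}+\tau_i\mathbf w_t}{1+\tau_i},\qquad \mathbf w_{t+1}=\mathbf w_t-\frac1a\Big(\mathbf g_t+\sum_{i=1}^hc_i\tau_i\big(\mathbf w_t-\bar{\mathbf w}^{(i)}_t\big)\Big).$$

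Eliminating the averages gives a rule of horizon $h+1$, with symbol

$$\phi=a(z-1)+\sum_{i=1}^hc_iK_{\tau_i}(u),\qquad K_\tau(u)=\frac{\tau u}{u+\tau}.\tag{10}$$

Each anchor damps a band of frequencies around its own $\tau_i$. With few anchors the bands must be wide, which requires large weights and slows the dynamics down. The next theorem shows that no rule improves on this trade-off by more than a constant factor.

**Theorem 4.1.** *Fix $\beta>0$. For all $k\ge2$ and $\kappa\ge3$,*

$$T_k(\kappa,\beta)=\Theta\big(m\,\kappa^{1+1/m}\big),\qquad m=\min\{2k-3,\ \ln\kappa\},$$

*with constants that depend only on $\beta$. The upper bound is attained by a rule of the form (10). The lower bound already holds for $2\times2$ games, with late parts that may differ between the players.*

The proof is in Appendices A.2 and A.3. Note that $m\kappa^{1/m}=O(\ln\kappa)$ holds exactly when $m=\Omega(\ln\kappa)$. Thus a logarithmic horizon is necessary and sufficient for time $O(\kappa\ln\kappa)$. For unrestricted horizons we can identify the constant.

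**Theorem 4.2.** *For fixed $\beta>0$, as $\kappa\to\infty$,*

$$T_\infty(\kappa,\beta)=\Big(\frac{4\beta}{\pi}+o(1)\Big)\kappa\ln\kappa.$$

*The lower bound already holds for the scalar games $f(x,y)=\sigma xy$, where $\mu\le|\sigma|\le1$, with the known late parts $B=B'=\beta$. For each fixed $c>4\beta/\pi$ and all large $\kappa$, time at most $c\kappa\ln\kappa$ is achieved with horizon $O(\ln\kappa)$.*

*Proof.* In the scalar games, equation (1) reads $S^2+G^2(\sigma-\beta u)^2=0$. If all rates are below $\rho$, then $v=\phi+j\beta u$ omits $E$ on $|z|\ge\rho$. Also $v(1)=0$, and

$$\operatorname{Re}v(\rho e^{\pm j\theta})=\operatorname{Re}\phi(\rho e^{j\theta})\mp\frac\beta\rho\sin\theta.$$

Since $d(v)\ge|\operatorname{Re}v|$, the triangle inequality gives (5) with $b=\beta$. Proposition 2.2 now proves the lower bound. The matching rules are constructed in Appendix A.4. ∎

**Unequal and Alternating Rules.** On $\mathcal G(\kappa,\beta)$, the lower bound of Theorem 4.2 persists when the players use different rules. It also persists under alternating updates, which multiply one player's polynomial $G$ by $z$.

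Indeed, for the $2\times2$ games in the proof of Proposition 4.1, the characteristic equation has the factor $S_xS_y+G_xG_y(\sigma-bu)^2$. If all rates are below $\rho$, either square root $v$ of $\Phi=S_xS_y/(G_xG_y)$ therefore satisfies $d(v)>\beta|u|$ on $|z|\ge\rho$. The function $\Phi$ has a multiple zero at $1$ and a pole at infinity. By (3), Proposition 2.2 applies with constant $\beta$ in (5).

**Fresh or Entirely Late Gradients.** The losses above come from mixing two rounds in one gradient. They disappear at both extremes, as we verify in Appendix A.5.

**Proposition 4.2.** *On games with singular values in $[1/\kappa,1]$, time $O(\kappa)$ is achieved by a rule of horizon $3$ when $B=B'=0$, and by a rule of horizon $5$ when $B=B'=A$.*

If the players hold each strategy for two rounds, the feedback of the second round is exact, whatever the late parts are. Running the first rule of Proposition 4.2 on this feedback takes time $O(\kappa)$. This scheme has period two, so it lies outside HGDA. By Theorem 4.2, it is faster on $\mathcal G(\kappa,\beta)$ than every HGDA rule by a factor $\Omega(\ln\kappa)$.

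## 5 Concluding Remarks

One late entry is enough to rule out any HGDA guarantee that depends only on the norm of the game. Once the condition number is known, convergence can be restored. We determined the cost up to constants for each horizon, and with the exact leading constant for unrestricted horizons.

We did not optimize the constants in Theorem 4.1, and our rates say nothing about transients. It remains open whether the exponent $1+1/(2k-3)$ is already forced by the single-entry games (7), and how it changes under alternating updates. It would also be interesting to know whether moving anchors give similar protection in constrained or nonlinear games.

## A Omitted Proofs

### A.1 Proof of Proposition 2.1

By symmetry and continuity, it suffices to consider $v=x+jy$ with $x,y>0$. Put $d=d(v)$. For $\sigma\ge0$, write $\sqrt{v^2+\sigma^2}=a_\sigma+jb_\sigma$ with $a_\sigma,b_\sigma>0$. Then

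$$a_\sigma b_\sigma=xy,\qquad a_\sigma^2-b_\sigma^2=x^2-y^2+\sigma^2.\tag{11}$$

Thus $a_\sigma$ increases from $a_0=x$, and $b_\sigma$ decreases from $b_0=y$. Since $b_\mu/b_1\ge1\ge a_\mu/a_1$,

$$\operatorname{Re}\Gamma(v)=\frac{a_\mu a_1+b_\mu b_1}{a_1^2+b_1^2}\ge\frac{a_\mu}{a_1}.$$

If $y\le1$, then (11) gives $a_\mu^2\ge x^2+\max\{\mu^2-y^2,0\}\ge d^2$ and $a_1^2\le1+x^2\le1+d^2$.

If $y>1$, then $b_1^2\ge y^2-1$, so $b_1^2+x^2\ge d^2$. Equation (11) implies $(a_1^2-x^2)(b_1^2+x^2)=x^2$. Hence $a_1^2\le x^2(1+d^{-2})$, while $a_\mu\ge x$.

In both cases $a_\mu/a_1\ge\chi(d)$. ∎

### A.2 Proof of Theorem 4.1: Upper Bound

In all our constructions, $\rho=1/(1+\varepsilon)$ with $0<\varepsilon\le1$. Then $|z|\ge\rho$ implies $\operatorname{Re}u\ge-\varepsilon$ and $|u|\le3$. By Proposition 4.1, verifying (8) bounds the convergence time by $1+1/\varepsilon$.

Write $r=|u|$. If $\tau\ge4\varepsilon$, then $|u+\tau|\ge\max\{r,3\tau/4\}$. Consequently,

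$$|K_\tau(u)|\le\min\{\tau,2r\},\qquad \operatorname{Re}K_\tau(u)=\frac{\tau(r^2+\tau\operatorname{Re}u)}{|u+\tau|^2}\ge\frac{\tau r^2}{(r+\tau)^2}-2\varepsilon.\tag{12}$$

Let $h\ge1$ be the largest integer with $2h-1\le m$, so that $h+1\le k$. In (10), choose

$$\lambda=\kappa^{1/(2h-1)},\qquad C=80(\beta+16),\qquad a=Ch\lambda,\qquad \tau_i=\frac{\lambda^{1-2i}}a.$$

Let $c_i=C\lambda$ for $i<h$, let $c_h=a$, and let $\varepsilon=\tau_h/1250$. Note that

$$\lambda\ge e,\qquad a\tau_h=\mu,\qquad \sum_ic_i\le2a,\qquad \sum_ic_i\tau_i\le1.$$

We verify (8) in three ranges.

*Case $r\le\tau_h/10$.* Here $|z|\le2$ and $z-1=uz$. By (12), $|\phi|\le6ar\le0.6\mu$. Therefore $d(\phi)\ge0.4\mu>\beta r$.

*Case $\tau_h/10\le r\le8/a$.* Again $|z|\le2$, and $z-1=u+u^2z$ gives $\operatorname{Re}(z-1)\ge-\varepsilon-2r^2$. By (12),

$$\operatorname{Re}\phi\ge\Sigma-5a\varepsilon-2ar^2\ge\Sigma-\frac\mu{250}-16r,\qquad \Sigma=\sum_i\frac{c_i\tau_ir^2}{(r+\tau_i)^2}.$$

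The last term of $\Sigma$ is at least $\mu/121$. Consecutive $\tau_i$ have ratio $\lambda^2$, and $8/a=8\lambda\tau_1$. Hence some $\tau_i$ is within a factor $10\lambda$ of $r$, and its term is at least $c_ir/(40\lambda)\ge Cr/40$.

Averaging these two bounds gives $\Sigma\ge\mu/242+(\beta+16)r$. Thus $d(\phi)\ge\operatorname{Re}\phi>\beta r$.

*Case $r\ge8/a$.* Since $|z|\ge1/2$, we have $|\phi|\ge ar/2-1$. Hence $d(\phi)\ge ar/2-2\ge ar/4>\beta r$.

The convergence time is therefore at most $1+1250\,Ch\lambda\kappa$. If $m=2k-3$, then $2h-1=m$ and $h\lambda\le m\kappa^{1/m}$. Otherwise $m=\ln\kappa$ and $2h-1\ge m/3$, so $h\lambda\le e^3m$. ∎

### A.3 Proof of Theorem 4.1: Lower Bound

Suppose first that $\ln\kappa\le270k$. Then $m\ge(\ln\kappa)/540$, so $m\kappa^{1/m}=O(\ln\kappa)$. The claim follows from the lower bound of Theorem 4.2, proved in Section 4, and from $T_k\ge1$ when $\kappa$ is bounded.

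From now on, $\ln\kappa>270k$, so $m=2k-3$. Fix a rule of horizon $k$ and any $\rho<1$ for which (8) holds. The proof of Proposition 4.1 derives (8) from $2\times2$ games alone.

Regard $\phi$ as a function of the variable $s$ in (2). It is a real rational function of degree at most $k$. It omits $E$ on the closed right half-plane, and it satisfies $\phi(s_0)=0$ and $\phi(1)=\infty$. Put

$$g=\Gamma(\phi),\qquad R(r)=\operatorname{Re}\phi(jr).$$

We will confine $|R(r)|/r$ between two bounds on most of a long range of radii. Away from its zeros and poles, this function behaves like an odd power of $r$. It can therefore stay between the bounds only by changing its exponent many times, and each change uses up some of the degree.

**Step 1: a long window.** Let $r_+\in(s_0,1)$ be the smallest $r>s_0$ with $|\phi(r)|=1/4$. Let $r_-$ be the largest $r\in(s_0,r_+)$ with $|\phi(r)|=4\mu$. Then $4\mu\le|\phi|\le1/4$ on $[r_-,r_+]$, and

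$$g(r_-)\le\sqrt{17}\,\mu,\qquad g(r_+)\ge1/\sqrt{17}.$$

By (4), $g(r)/r$ is decreasing. Hence

$$r_+/r_-\ge\kappa/17.\tag{13}$$

**Step 2: two zeros of $R$.** In the $z$-plane, the solutions of $\phi=j\sigma$ are the roots of a monic polynomial. They can therefore be followed continuously in the real parameter $\sigma$. They lie in $|z|<\rho$ when $\sigma\in\{\mu,1\}$, and they are not real when $\sigma\ne0$.

Start from the solution $z=1$ at $\sigma=0$. Increase $\sigma$ until this solution first meets $|z|=\rho$. In the $s$-plane we obtain a path from $s_0$ to a point $\pm j\omega_-$, with $0<\omega_-<\infty$, along which $|\phi|\le\mu$.

For large $\sigma$, some solution has arbitrarily large $|z|$, and so lies arbitrarily close to $s=1$. Decrease $\sigma$ until this solution first meets the circle. We obtain a path from a point with $|s|>r_+$ to a point $\pm j\omega_+$, with $0<\omega_+<\infty$, along which $|\phi|\ge1$.

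We have $R(\omega_-)=R(\omega_+)=0$. Also $R\not\equiv0$, since otherwise $\phi(jr)$ would meet $E$ for some $r$ between these two frequencies.

**Step 3: good radii.** Write $\phi=U/V$ in lowest terms, with real $U$ and $V$. Its even part is

$$\phi_e(s)=\frac{U(s)V(-s)+U(-s)V(s)}{2V(s)V(-s)}=\frac{P(s^2)}{Q(s^2)}.$$

We cancel no factors here. The polynomials $P$ and $Q$ are non-zero and have degree at most $k$, and $\phi_e(jr)=R(r)$.

List the non-zero roots $\xi$ of $U(s)$, $V(s)$, $P(s^2)$ and $Q(s^2)$, with multiplicity. There are at most $6k$ of them. Call $r>0$ *good* if

$$\sum_\xi\min\{r/|\xi|,\ |\xi|/r\}\le1/10.$$

We measure sets of radii by $dr/r$. Each summand has integral $2$, so the radii that are not good have measure at most $120k$.

On a circle $|s|=r$ of good radius, replace each factor $s-\xi$ by $s$ if $|\xi|<r$, and by $-\xi$ otherwise. Since $|\log(1-x)|\le|x|/(1-|x|)$ for $|x|<1$, this gives

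$$\phi(s)=\alpha s^{n}e^{\epsilon_1(s)},\qquad \phi_e(s)=\alpha's^{2n'}e^{\epsilon_2(s)},\qquad |\epsilon_1|,|\epsilon_2|\le1/9.\tag{14}$$

Here $\alpha$ and $\alpha'$ are non-zero, $n$ and $n'$ are integers, and $\epsilon_1,\epsilon_2$ are continuous on the circle. The integer $n$ is the number of zeros minus the number of poles of $\phi$ inside the circle.

Let $W$ be the set of good radii in $[r_-,r_+]$. Since $e^{2/9}<2$,

$$2\mu\le|\phi(s)|\le1/2\qquad\text{whenever }|s|\in W.\tag{15}$$

Neither path of Step 2 can cross such a circle. Thus $\omega_-<r<\omega_+$ for every $r\in W$.

**Step 4: confining $|R(r)|/r$.** If $2\mu\le|v|\le1/2$, then $d(v)\le2|\operatorname{Re}v|$. Indeed, $d(v)=|\operatorname{Re}v|$ when $|\operatorname{Im}v|\ge\mu$. Otherwise $|\operatorname{Re}v|\ge\mu$ and $d(v)\le|\operatorname{Re}v|+\mu$.

Together with (3), (8) and (15), this shows that $|R(r)|/r\ge\beta/2$ on $W$.

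In the other direction, Proposition 2.1 and (15) give $\operatorname{Re}g(\pm jr)\ge|R(r)|/2$ on $W$. Applying (4) at $r_-$ yields

$$\int_W\frac{|R(r)|}{r}\,\frac{dr}{r}\le\frac{2\pi g(r_-)}{r_-}\le\frac{26\mu}{r_-}.$$

By Markov's inequality, removing a set of measure at most $26k$ from $W$ leaves a set $W'$ on which

$$\frac\beta2\le\frac{|R(r)|}{r}\le\frac{\mu}{kr_-}.\tag{16}$$

By (13), $W'$ has measure at least $\ln(\kappa/17)-146k>0$. In particular,

$$L:=\ln\frac{2\mu}{\beta kr_-}\ge0.$$

**Step 5: counting exponents.** To each root $x$ of $P$ or $Q$, counted with multiplicity, associate the *break radius* $\sqrt{|x|}$. There are at most $2k$ break radii, and three of them are known:

- the radius $\omega_-$ comes from $P$ and lies below $W$;
- the radius $\omega_+$ comes from $P$ and lies above $W$;
- the radius $1$ comes from $Q$ and lies above $W$.

At most $2k-3$ others remain. Assign $r\in W'$ to class $i\in\{0,\dots,2k-3\}$ if exactly $i$ of those others are smaller than $r$.

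Within a class, the quantities $\alpha'$ and $n'$ in (14) are constant. Hence $|R(r)|/r$ agrees with $|\alpha'|r^{2n'-1}$ up to a factor $e^{\pm1/9}$. The exponent is odd, so it has absolute value at least one. By (16), each class has measure at most $L+2/9$.

**Step 6: class zero.** We need a different bound for this class. Let $r$ belong to it. Inside $|s|=r$, the polynomial $V$ has no roots, and $P(s^2)$ has only the simple roots $\pm j\omega_-$. In particular, $\phi(0)=\phi_e(0)$ is finite and non-zero.

The disc contains the zero $s_0$ of $\phi$, so $n\ge1$. If $n\ge2$, then by (14) the argument of $\phi$ changes by at least $2\pi-2/9$ along the right half of the circle. By (15), $\phi$ would then meet $E$, which is impossible. Thus $s_0$ is the only zero in the disc, and (14) gives

$$e^{-1/9}|\phi(0)|\frac{r^2}{\omega_-^2}\le|R(r)|\le|\phi(jr)|\le e^{1/9}|\phi(0)|\frac r{s_0}.$$

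Class zero is therefore contained in $(\omega_-,\,2\omega_-^2/s_0]$.

If $\omega_->r_-$, the interval $[r_-,\omega_-]$ contains no good radius. So in all cases $\omega_-\le r_-e^{120k}$. Since $r_->s_0$, class zero has measure at most $\ln(r_-/s_0)+120k+1$.

**Step 7: conclusion.** Adding the measures of the classes gives

$$\ln\frac\kappa{17}-146k\le\ln\frac{r_-}{s_0}+120k+1+(2k-3)\Big(L+\frac29\Big).$$

Using $r_->s_0$ and $k\ge2$, we obtain

$$\ln\kappa\le270k+(2k-3)\ln\frac{2\mu}{\beta ks_0}.$$

Since $k/(2k-3)\le2$, it follows that

$$\frac1{1-\rho}\ge\frac1{2s_0}\ge\frac{\beta e^{-540}}4\,k\,\kappa^{1+1/(2k-3)}.$$

This holds for every $\rho<1$ above the worst-case rate of the rule, which completes the proof. ∎

### A.4 Proof of Theorem 4.2: Upper Bound

Fix $0<\delta\le1/10$. All limits below are for $\kappa\to\infty$, with $\beta$ and $\delta$ fixed. Set

$$\beta'=\frac\beta{1-3\delta},\qquad c_0=\frac{2\beta'}\pi\delta e^\delta,\qquad h=\Big\lceil\frac{\ln(\kappa\ln\kappa)}\delta\Big\rceil,\qquad\tau_i=e^{-i\delta},$$

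and let $F=c_0\sum_{i=0}^{h-1}K_{\tau_i}$. On the closed right half-plane, $|F|\le c_0\sum_i\tau_i=O(1)$. We first show that

$$\operatorname{Re}F(v)\ge\beta'\big(|v|-|v|^2-\tau_h\big)\qquad\text{if }\operatorname{Re}v\ge0\text{ and }|v|\le1/5.\tag{17}$$

The case $v=0$ is clear. Write $v=re^{j\theta}$ and $x=\operatorname{Re}v$. The function

$$\tau\operatorname{Re}K_\tau(v)=(r^2+\tau x)\,\frac{\tau^2}{r^2+2\tau x+\tau^2}$$

is non-negative and non-decreasing in $\tau$. Hence $\operatorname{Re}K_\tau(v)\le e^\delta\operatorname{Re}K_{\tau_i}(v)$ for $\tau\in[\tau_{i+1},\tau_i]$. Integrating against $d\tau/\tau$ and summing gives

$$\operatorname{Re}F(v)\ge\frac{2\beta'}\pi\operatorname{Re}\int_{\tau_h}^1\frac{v\,d\tau}{v+\tau}\ge\frac{2\beta'}\pi\Big(\operatorname{Re}\big[v\log(1+v)-v\log v\big]-\tau_h\Big).$$

Now $|v\log(1+v)|\le r^2$, and

$$\operatorname{Re}(-v\log v)=r\big(\cos\theta\,\ln(1/r)+\theta\sin\theta\big)\ge\pi r/2.$$

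The last step uses $\ln5>\pi/2$ and $|\theta|\ge\frac\pi2\tan(|\theta|/2)$ for $|\theta|\le\pi/2$. This proves (17).

Next, set

$$\nu=\frac\mu2,\qquad a=\sqrt{\ln\kappa},\qquad\varepsilon=\frac{(1-\delta)\nu}{hc_0},\qquad\rho=\frac1{1+\varepsilon},$$

and define

$$\psi=\nu+\frac{au}{1-u^2}+F(u+\varepsilon)-F(\varepsilon),\qquad \phi=\psi-\frac{\nu^2}\psi.$$

The term $au/(1-u^2)$ is the symbol of OGDA with learning rate $1/a$. The function $\phi$ vanishes at $z=1$, is infinite at $z=\infty$, and has degree at most $2(h+2)=O(\ln\kappa)$. We verify (8) for large $\kappa$.

If $\delta\le|u|\le3$, then $|\psi|\ge a\delta/10-O(1)$. Hence $|\phi|\to\infty$ uniformly, and (8) holds.

Suppose now that $|u|\le\delta$. We have $F(\varepsilon)\le hc_0\varepsilon=(1-\delta)\nu$, and

$$\operatorname{Re}\frac u{1-u^2}=\frac{(1-|u|^2)\operatorname{Re}u}{|1-u^2|^2}\ge-2\varepsilon.$$

Both $a\varepsilon$ and $\tau_h$ are $o(\mu)$. Applying (17) to $v=u+\varepsilon$ therefore gives

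$$\operatorname{Re}\psi\ge\frac{\delta\nu}2+\beta'(1-2\delta)|u|.\tag{18}$$

*Case $|\psi|\ge\nu/\sqrt\delta$.* Here

$$\operatorname{Re}\phi=\big(1-\nu^2/|\psi|^2\big)\operatorname{Re}\psi\ge(1-\delta)\operatorname{Re}\psi>\beta|u|.$$

*Case $|\psi|<\nu/\sqrt\delta$.* By (18), $\psi/\nu$ lies in a compact subset of the open right half-plane that depends only on $\delta$. On that half-plane, $\xi-1/\xi$ is imaginary only when $|\xi|=1$, and it then has modulus below $2$. By compactness, $d(\phi)\ge\gamma\mu$ for some $\gamma=\gamma(\delta)>0$.

On the other hand,

$$\psi-\nu=u\left(\frac a{1-u^2}+c_0\sum_{i=0}^{h-1}\frac{\tau_i^2}{(u+\varepsilon+\tau_i)(\varepsilon+\tau_i)}\right),$$

and the expression in parentheses has real part at least $a/2$. Thus $|u|\le2|\psi-\nu|/a=o(\mu)$, and (8) holds again.

The convergence time is therefore at most

$$1+\frac1\varepsilon=\Big(\frac{e^\delta}{(1-\delta)(1-3\delta)}+o(1)\Big)\frac{4\beta}\pi\,\kappa\ln\kappa.$$

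Since $\delta$ can be arbitrarily small, the theorem follows. ∎

### A.5 Proof of Proposition 4.2

Let $a=100$, $\tau=\mu/a$, $\varepsilon=\tau/1250$ and $\rho=1/(1+\varepsilon)$. For $i\in\{1,2\}$, define

$$f_i(u)=\frac u{(1-u^2)^i},\qquad \Phi_i=af_i(u)+aK_\tau(u).$$

The Taylor coefficients of $f_i$ are non-negative, $f_i'(0)=1$, and $f_i'(1/4)<2$. Thus $|f_i'-1|\le1$ on $|u|\le1/4$. Since $f_i$ is imaginary on the imaginary axis, we have $|f_i|\le2|u|$ and $\operatorname{Re}f_i\ge-2\varepsilon$ whenever $|u|\le1/4$ and $\operatorname{Re}u\ge-\varepsilon$.

Combining this with (12), we obtain the following for $|z|\ge\rho$:

- If $|u|\le\tau/10$, then $|\Phi_i|\le4a|u|<\mu$.
- If $\tau/10\le|u|\le1/4$, then $\operatorname{Re}\Phi_i\ge\mu/121-4a\varepsilon>0$.
- If $1/4\le|u|\le3$, then $|\Phi_i|\ge a|u|/(1+|u|^2)^2-\mu\ge3-\mu>1$.

Hence $\Phi_i$ omits $E$ on $|z|\ge\rho$.

For a rule in lowest terms, a solution of (1) satisfies $\phi(z)\in E$ when $N=0$, and $z\phi(z)\in E$ when $N=M$. Take $\phi=\Phi_1$ in the first case and $\phi=\Phi_2/z$ in the second. These are symbols of degrees $3$ and $5$, and each has convergence time at most $1+1/\varepsilon=O(\kappa)$. ∎
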